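\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
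\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The cost of output regulation from noisy input-output data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-input-multi-output discrete-time linear system is driven by an unmeasured exosignal of arbitrary size, and its input and output are recorded with noise of bounded energy. We ask whether regulating all systems consistent with the record, by one linear time-invariant controller, takes better data than stabilizing them. Suppose that the exosystem has its eigenvalues on the unit circle and that a standard signal-to-noise condition holds. Then a common regulator exists if and only if a common stabilizer exists and each consistent system, taken alone, is nonresonant. No common Lyapunov function is assumed. The cost lies in the order and the speed of the regulator. In a family of stable third-order examples with tailored noise bounds, the least order grows linearly in an unbounded parameter, and the best convergence rate is exponentially small in it. The equivalence fails for every exosystem with an eigenvalue outside the unit circle, and it fails under componentwise noise bounds.
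\end{abstract}

\section{Introduction}

A regulator has two tasks. It must stabilize the system, and it must drive the output to zero against every exosignal that a given exosystem can generate. For a known system, the second task adds only the nonresonance condition to what the first one requires.

Bisoffi, Liu, Hu and De Persis \cite{source} carry out this design from input-output data collected while an unmeasured exosignal is acting. They remove the exosignal from the data with a matrix built from the exosystem, so that its size is irrelevant. They then tune a static gain on a window of past samples and on the state of an internal model. They also observe that, for sufficiently rich data, stabilizability and nonresonance make their program feasible. Apart from the exosignal, their data are exact.

If the measurements also contain bounded noise, the same filter leaves a set of consistent systems, and one controller must serve all of them. Suppose that the data are good enough for stabilization and that they rule out resonance. Are they good enough for regulation? There is reason to doubt it. A regulator has infinite gain at the frequencies of the exosystem, so it is fully exposed to the uncertainty there, and it must use input directions that suit all consistent systems at once.

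\subsection{Contribution}

We answer this question for linear time-invariant controllers, under the energy bound and the signal-to-noise condition of \cite{li}, the latter applied to the filtered data.

(i)~If the exosystem has its eigenvalues on the unit circle, the answer is yes, for any number of inputs and outputs and any Jordan structure. Every common stabilizer can be turned into a common regulator, with an arbitrarily small change of the closed loops in the $H_2$ norm (Theorem~\ref{thm:main}). The main step is a connectedness property of balls of \emph{real} perturbations of a \emph{complex} matrix (Lemma~\ref{lem:ball}).

(ii)~No bound on the order of the regulator can be given in terms of the dimensions and the order of the stabilizer. In a family of examples, we determine the least order up to constant factors and show that every regulator is exponentially slow (Theorem~\ref{thm:cost}). In that family, the controller structure of \cite{source} tolerates an arbitrarily small fraction of the uncertainty that unrestricted regulators tolerate.

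(iii)~For every exosystem with an eigenvalue outside the unit circle, the answer is no. Moreover, no additional test at the eigenvalues of the exosystem restores an equivalence (Proposition~\ref{prop:growing}). The answer is also no if the energy bound is replaced by componentwise bounds (Proposition~\ref{prop:box}).

\subsection{Relation with the literature}

The setting and the exosignal filter come from \cite{source}, and the filter originates in \cite{hu}. The noise model comes from \cite{li}, which studies stabilization with a common quadratic Lyapunov function, as does \cite{behavioral}. The notion of informative data is that of \cite{informativity}. Informativity for static regulators is characterized in \cite{trentelman} for exact state data. The designs in \cite{zhu,liu} use state data and give linear matrix inequalities for an internal-model controller of fixed structure. Here neither the structure of the controller nor the form of a stability certificate is prescribed.

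The closest results are model-based. Abedor, Nagpal, Khargonekar and Poolla \cite{abedor} and Cevik and Schumacher \cite{cevik,cevik2} reduce regulation with robust stability to robust stabilization together with conditions at the exosystem frequencies. Nagamune \cite{nagamune} obtains such regulators with a bound on their degree, and \cite{abedorH2} studies the $H_2$ cost of regulation for one known system. The uncertainty in \cite{abedor,cevik,cevik2,nagamune} is a ball of unstructured dynamic perturbations, whose values at each frequency fill a complex ball. Data instead give a ball of real constant coefficients, which can be much smaller. For instance, $\zeta+b\zeta^2$ is nonzero at $\zeta=\ii$ for all real $b$, but vanishes for $b=\ii$. Those results therefore do not decide our question, and Theorem~\ref{thm:cost} shows that their degree bounds have no counterpart here. For real uncertainty of rank one, robust stabilization has a convex description \cite{rantzer}. A similar convexity settles our single-output case (Remark~\ref{rem:single}), and the difficulty lies in several outputs.

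The proofs adapt several known ideas. We use an average of notch filters on separated scales, which is a many-stage form of low-gain tuning \cite{davison} modeled on Bishop's construction of peak functions \cite{bishop}. Real quadratic forms on complex spaces are used to study real perturbations in \cite{brq}. The lower bounds use Tannenbaum's gain-margin argument \cite{tannenbaum} and a variant of the Hankel-norm bound in \cite{glover}.

\subsection{Outline}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:rep} describes the consistent systems and their closed loops without reference to the exosignal. Section~\ref{sec:main} gives the main result and examines its hypotheses. Section~\ref{sec:example} quantifies order and speed on an example. All proofs are given in the appendices.

\subsection{Notation}

The symbol $\K$ stands for $\R$ or $\C$, and $\D$ is the \emph{closed} unit disc. The ring of real rational functions with no pole in $\D$ is $\cS$. Transfer functions are written in the delay variable $\zeta=1/z$, so $\cS$ consists of the stable causal ones. The Euclidean, maximum and spectral norms are $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$. The pseudoinverse of $M$ is $M^\dagger$. The $j$th unit vector is $e_j$, the vector of ones is $\mathbf 1$, and $(v_1,v_2)=\smat{v_1\\v_2}$.

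\section{Problem formulation}\label{sec:problem}

Consider
\begin{equation}\label{eq:sys}
w^+=Sw,\qquad x^+=Ax+Bu+Pw,\qquad y=Cx+Qw,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$. The matrices $A,B,P,C,Q$ are unknown, and $w$ and $x$ are not measured. The prior knowledge is that of \cite{source}.

\begin{assumption}\label{ass:prior}
The matrix $S$ is known and has no eigenvalue of modulus less than one. The pair $(A,C)$ is observable, with known observability index $\ell$.
\end{assumption}

Let $m_S$ be the minimal polynomial of $S$, let $d$ be its degree, and write
\[
\mu(\zeta):=\zeta^d m_S(1/\zeta)=\mu_1(\zeta)\mu_{\rm g}(\zeta).
\]
The real polynomials $\mu_1$ and $\mu_{\rm g}$ equal $1$ at the origin. The zeros of $\mu_1$ lie on the unit circle. Those of $\mu_{\rm g}$ lie inside it and correspond to the exponentially growing modes of $S$.

Set $\xi(k):=(y(k-\ell),\dots,y(k-1),u(k-\ell),\dots,u(k-1))$. By \cite[\S\S2--3]{source}, there are matrices $Z=Z_\star$ and $H=H_\star$ such that, for $k\ge\ell$, the solutions of \eqref{eq:sys} satisfy the auxiliary system
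\begin{equation}\label{eq:aux}
w^+=Sw,\qquad \xi^+=\mathbf F\xi+\mathbf Ly+\mathbf Bu,\qquad y=Z\xi+Hw.
\end{equation}
Here the nilpotent matrix $\mathbf F$ shifts the window, and $\mathbf L$ and $\mathbf B$ insert the newest samples.

An experiment returns noisy measurements of $u$ and $y$ at times $0,\dots,T$. Let $\mathcal D=\smat{Y_1\\ \Psi}$ be the matrix whose columns are the measured values of $(y(k),\xi(k))$ for $k=\ell,\dots,T$. Then
\begin{equation}\label{eq:data}
\bmat{I&-Z_\star}(\mathcal D-\Delta)=H_\star\bmat{w(\ell)&\cdots&w(T)},
\end{equation}
where $\Delta$ collects the noise. As in \cite{li}, we know a matrix $\Theta\succeq0$ such that $\Delta\Delta^\top\preceq\Theta$. Nothing is assumed about the size of $w$. The \emph{consistent set} $\cC$ is the set of all $Z$ that satisfy \eqref{eq:data} in place of $Z_\star$, for some $H$, some $w(0)$ and some $\Delta$ with $\Delta\Delta^\top\preceq\Theta$.

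A \emph{controller} is a real system
\begin{equation}\label{eq:ctrl}
\chi^+=A_{\rm c}\chi+B_{\rm c}y,\qquad u=C_{\rm c}\chi+D_{\rm c}y,
\end{equation}
and its \emph{order} is the dimension of $\chi$. It \emph{stabilizes} $Z$ if the loop \eqref{eq:aux}, \eqref{eq:ctrl} with $w=0$ is asymptotically stable. It \emph{regulates} $Z$ if, in addition, $y(k)\to0$ for every $H$ and every initial condition $(w(0),\xi(0),\chi(0))$. A controller that regulates $Z_\star$ also solves the regulation problem for \eqref{eq:sys}, because $x(k)$ is a linear function of $\xi(k)$ and $w(k)$; see \cite[\S4.2]{source}.

The data are \emph{informative for stabilization} if one controller stabilizes every $Z\in\cC$, and \emph{informative for regulation} if one controller regulates every $Z\in\cC$.

\begin{problem}\label{prob}
Determine what must be added to informativity for stabilization to obtain informativity for regulation, and what the passage costs in controller order and convergence rate.
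\end{problem}

\section{Exosignal-independent description of the consistent closed loops}\label{sec:rep}

As $H$ and $w(0)$ vary, $Hw(\cdot)$ ranges over all sequences whose $p$ components solve the scalar recursion with characteristic polynomial $m_S$. To obtain all of them, it suffices to fix a $w(0)$ whose minimal annihilating polynomial is $m_S$. Let the $d$ rows of $\mathbf M$ be a basis of the real solutions of that recursion, restricted to $k=\ell,\dots,T$. Up to the choice of basis and redundant rows, this is the filtering matrix of \cite{source}. Define
\[
\Pi:=I-\mathbf M^\dagger\mathbf M,\qquad
\bmat{\mathscr C&\mathscr B\\ \mathscr B^\top&\mathscr A}:=\mathcal D\Pi\mathcal D^\top-\Theta,
\]
where $\mathscr C$ is $p\times p$.

\begin{assumption}\label{ass:snr}
$\mathscr A\succ0$.
\end{assumption}

This is the signal-to-noise condition \cite[Assumption~2]{li} for the filtered data. For data generated by \eqref{eq:sys} it entails $p\ell=n$, a restriction that is also present in \cite{source} and that we do not address.

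\begin{lemma}\label{lem:set}
Let Assumptions~\ref{ass:prior} and \ref{ass:snr} hold. Set $\bar Z:=\mathscr B\mathscr A^{-1}$ and $\mathscr Q:=\mathscr B\mathscr A^{-1}\mathscr B^\top-\mathscr C$. Then $\mathscr Q\succeq0$ and
\[
\cC=\{\bar Z+\mathscr Q^{1/2}\Upsilon\mathscr A^{-1/2}\colon \Upsilon\text{ real},\ \|\Upsilon\|\le1\}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:rep}.\end{proof}

With each $Z$ we associate the polynomial matrix
\begin{equation}\label{eq:R}
R_Z(\zeta)=\bmat{\sD_Z(\zeta)&-\sN_Z(\zeta)}:=\bmat{I_p&0}-\zeta Z(I-\zeta\mathbf F)^{-1}\bmat{\mathbf L&\mathbf B}.
\end{equation}
It is affine in $Z$, and $\sD_Z^{-1}\sN_Z$ is the transfer matrix from $u$ to $y$. We call $Z$ \emph{nonresonant at} an eigenvalue $\lambda$ of $S$ if $\rank\sN_Z(1/\lambda)=p$, and \emph{nonresonant} if this holds at every eigenvalue. By a Schur complement, this is the usual requirement that $\smat{\mathbf F+\mathbf LZ-\lambda I&\mathbf B\\ Z&0}$ have full row rank.

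A \emph{fraction} of the controller \eqref{eq:ctrl} is a matrix $X=\smat{Y\\U}\in\cS^{(p+m)\times p}$ that has rank $p$ throughout $\D$, has $Y(0)$ invertible, and satisfies $UY^{-1}=D_{\rm c}+\zeta C_{\rm c}(I-\zeta A_{\rm c})^{-1}B_{\rm c}$. The next lemma is standard, and its second item is the internal model principle.

\begin{lemma}\label{lem:fraction}
Let Assumption~\ref{ass:prior} hold.
\begin{itemize}
\item[(i)] If a controller stabilizes $Z$, each of its fractions satisfies
\begin{equation}\label{eq:stab}
\det\big(R_Z(\zeta)X(\zeta)\big)\ne0\qquad\text{for all }\zeta\in\D.
\end{equation}
Conversely, if $X\in\cS^{(p+m)\times p}$ satisfies \eqref{eq:stab}, then a minimal realization of $UY^{-1}$ has $X$ as a fraction and stabilizes $Z$.
\item[(ii)] A controller with fraction $X$ that stabilizes $Z$ regulates $Z$ if and only if $Y/\mu\in\cS^{p\times p}$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:rep}.\end{proof}

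The \emph{closed-loop map} $\mathcal T_Z:=X(R_ZX)^{-1}$ is the transfer matrix to $(y,u)$ from a disturbance added to the last equation in \eqref{eq:aux}.

\section{From data-driven stabilization to data-driven output regulation}\label{sec:main}

\subsection{Modes on the unit circle}

We say that a stabilizing controller \emph{rejects the growing modes} if $Y/\mu_{\rm g}\in\cS^{p\times p}$. By Lemma~\ref{lem:fraction}, this means that it regulates against the part of the exosystem with eigenvalues outside the unit circle. If there is no such part, the requirement is void.

Let $\zeta_1,\dots,\zeta_s$ be the distinct zeros of $\mu_1$. Set $\K_j:=\R$ if $\zeta_j$ is real and $\K_j:=\C$ otherwise. A regulator must have $Y(\zeta_j)=0$. The next lemma shows that it is enough to reach such a value by a continuous deformation at the single point $\zeta_j$.

\begin{lemma}\label{lem:deform}
Let $\cC$ be any compact set of matrices $Z$. Let a controller with fraction $X^0$ and closed-loop maps $\mathcal T_Z^0$ stabilize every $Z\in\cC$ and reject the growing modes. Suppose that for each $j$ there is a continuous path $\gamma_j\colon[0,1]\to\K_j^{(p+m)\times p}$ such that
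\[
\bmat{I_p&0}\gamma_j(0)=0,\qquad \gamma_j(1)=X^0(\zeta_j),\qquad
\det\big(R_Z(\zeta_j)\gamma_j(t)\big)\ne0
\]
for all $Z\in\cC$ and $t\in[0,1]$. Then, for each $\varepsilon>0$, there is a controller with the same $D_{\rm c}$ that regulates every $Z\in\cC$ and satisfies $\sup_{Z\in\cC}\|\mathcal T_Z-\mathcal T_Z^0\|_{H_2}\le\varepsilon$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:deform}.\end{proof}

Two things could prevent such a path from existing. There may be no admissible endpoint $\gamma_j(0)$, although each $\sN_Z(\zeta_j)$ has full row rank. Or the endpoints may lie in different components of the admissible set. For the sets produced by Lemma~\ref{lem:set}, neither happens.

\begin{lemma}\label{lem:ball}
Let $R_0\in\K^{p\times q}$ and $E\in\K^{k\times q}$, and let $L\succeq0$ be a real $p\times p$ matrix. Suppose that every matrix in
\[
\cE:=\{R_0+L\Upsilon E\colon \Upsilon\in\R^{p\times k},\ \|\Upsilon\|\le1\}
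\]
has rank $p$. Then the set
\[
\Omega(\cE):=\{X\in\K^{q\times p}\colon R_0X=I,\ \det(RX)\ne0\text{ for all }R\in\cE\}
\]
is nonempty and path-connected.
\end{lemma}
\begin{proof}See Appendix~\ref{app:ball}.\end{proof}

The perturbation $\Upsilon$ is real even when $\K=\C$, so $\Omega(\cE)$ is not described by a small-gain inequality. The two lemmas answer the first part of Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:prior} and \ref{ass:snr} hold. The data are informative for regulation if and only if
\begin{itemize}
\item[(a)] some controller stabilizes every $Z\in\cC$ and rejects the growing modes, and
\item[(b)] every $Z\in\cC$ is nonresonant at the eigenvalues of $S$ on the unit circle.
\end{itemize}
In that case, given any controller as in (a) and any $\varepsilon>0$, the regulator can be chosen with the same $D_{\rm c}$ and so that, for every $Z\in\cC$, the two closed-loop maps differ by at most $\varepsilon$ in the $H_2$ norm.

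In particular, let all eigenvalues of $S$ lie on the unit circle. Then the data are informative for regulation if and only if they are informative for stabilization and every consistent system is nonresonant.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Condition (b) concerns one system at a time, and it would be needed even if each consistent system could have its own regulator. Thus, for steps, ramps and sinusoids, and as long as Assumption~\ref{ass:snr} holds, increasing $\Theta$ destroys informativity for regulation exactly when it destroys informativity for stabilization or admits a resonant system. Until then, regulators and stabilizers have the same infimal worst-case $H_2$ norm of $\mathcal T_Z$.

The theorem is a reduction, and it does not say how to decide (a). When $S$ has no growing modes, the semidefinite program in \cite[Lemma~6]{li}, written for the set in Lemma~\ref{lem:set}, is a sufficient test.

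\begin{remark}\label{rem:single}
For $p=1$, the conclusion of Theorem~\ref{thm:main} holds for every compact convex set $\cC$. Indeed, the numbers $R_Z(\zeta_j)X^0(\zeta_j)$ form a compact convex set that misses the origin. Hence there is $\omega\in\K_j$ with $\re(\omega R_Z(\zeta_j)X^0(\zeta_j))>0$ for all $Z\in\cC$. Separating the rows $\sN_Z(\zeta_j)$ from the origin gives $U_j$ with $\re(\omega R_Z(\zeta_j)\smat{0\\U_j})>0$ for all $Z\in\cC$. The segment from $\smat{0\\U_j}$ to $X^0(\zeta_j)$ is then a path as in Lemma~\ref{lem:deform}.
\end{remark}

\subsection{Growing modes and componentwise bounds}

Assumption~\ref{ass:prior} allows growing modes, and Theorem~\ref{thm:main} keeps them in condition (a). They cannot be moved to (b), or to any other condition at the eigenvalues of $S$.

\begin{proposition}\label{prop:growing}
Let $S$ satisfy Assumption~\ref{ass:prior} and have an eigenvalue of modulus greater than one. For $m=p=1$ and $\ell=d+1$, there are two records, each with a noise bound satisfying Assumption~\ref{ass:snr}, such that:
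\begin{itemize}
\item[(i)] all systems consistent with either record are stable and nonresonant;
\item[(ii)] the set of remainders $\{R_Z\bmod\mu\colon Z\in\cC\}$ is the same for both;
\item[(iii)] the first is informative for regulation and the second is not.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:growing}.\end{proof}

With several outputs, the shape of $\cC$ matters too, and convexity is no longer enough. For $S=1$, consider componentwise bounds on the equation error. They give the convex set
\[
\cC_\infty:=\{Z\colon \text{there is }h\in\R^p\text{ with }|y(k)-Z\xi(k)-h|_\infty\le1\text{ for }k=\ell,\dots,T\}.
\]

\begin{proposition}\label{prop:box}
For $S=1$, $\ell=1$, $p=3$ and $m=4$, there is a record for which $\cC_\infty$ is nonempty and compact, every $Z\in\cC_\infty$ is stable and nonresonant, and no controller regulates every $Z\in\cC_\infty$.
\end{proposition}
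\begin{proof}See Appendix~\ref{app:box}.\end{proof}

\section{Example: order and speed of the regulator}\label{sec:example}

The regulator built in Lemma~\ref{lem:deform} contains many filters on widely separated time scales. We now show that this cannot be avoided in general.

Let $m=p=1$, $\ell=3$ and $S=\smat{0&1\\-1&0}$, the exosystem of the example in \cite{source}. For $0<\epsilon\le1/100$, define $Z(a,b)$ by
\begin{equation}\label{eq:example}
\sD(\zeta)=1+a\zeta+(1-\epsilon)^2\zeta^2,\qquad
\sN(\zeta)=\zeta\big(1+b\zeta+(1+\epsilon)^2\zeta^2\big).
\end{equation}
The system $Z(0,0)$ has lightly damped poles and nonminimum-phase zeros close to the exosystem frequency. The parameters $a$ and $b$ shift the frequencies of these poles and zeros.

For $0<r\le1$, let $\cC_r\subset\R^{1\times6}$ be the ellipsoid centered at $Z(0,0)$ with semi-axes $r$ along the coordinates $a$ and $b$, and $r\eta$ along the other four. Every $Z(a,b)$ with $|a|\le1$ has spectral radius $1-\epsilon$. By compactness, we can fix $\eta\in(0,\epsilon/4]$ so that $\mathbf F+\mathbf LZ$ has spectral radius at most $1-\epsilon/2$ for every $Z\in\cC_1$. In particular, $u=0$ stabilizes all these systems.

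\begin{theorem}\label{thm:cost}
For each $\epsilon\in(0,1/100]$, there is a record of $Z(0,0)$ such that every $\cC_r$, $0<r\le1$, is the consistent set for some bound $\Theta_r$ satisfying Assumption~\ref{ass:snr}. Moreover:
\begin{itemize}
\item[(i)] the data are informative for regulation, and the least order $\nu_\star$ of a controller that regulates every $Z\in\cC_r$ satisfies
\[
\frac{r}{600\,\epsilon}-1\le\nu_\star\le\frac{64\,r}{\epsilon}+35;
\]
\item[(ii)] if $r\ge500\epsilon$, every such controller, of whatever order, leaves for some $Z\in\cC_r$ a closed-loop eigenvalue of modulus at least $1-2\epsilon\exp(-r/(500\epsilon))$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

The controller of \cite{source} has order $(m+p)\ell+pd=8$ here. However its gain is chosen, it can regulate all of $\cC_r$ only if $r\le5400\epsilon$, whereas unrestricted regulators reach $r=1$. The bounds $\Theta_r$ are tailored to the record. We do not know whether the same gap occurs when $\Theta$ is a multiple of the identity.

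\appendix

\section{Proofs of Lemmas~\ref{lem:set} and \ref{lem:fraction}}\label{app:rep}

\emph{Lemma~\ref{lem:set}.} By the description of the sequences $Hw(\cdot)$, we have $Z\in\cC$ if and only if $\bmat{I&-Z}(\mathcal D-\Delta)\Pi=0$ for some $\Delta$ with $\Delta\Delta^\top\preceq\Theta$. Since $\Pi$ is an orthogonal projection, this implies
\begin{equation}\label{eq:qmi}
\bmat{I&-Z}(\mathcal D\Pi\mathcal D^\top-\Theta)\bmat{I&-Z}^\top\preceq0.
\end{equation}
For the converse, recall that $M_1M_1^\top\preceq M_2M_2^\top$ holds if and only if $M_1=M_2\Upsilon$ for some $\Upsilon$ with $\|\Upsilon\|\le1$; see \cite[Proposition~1]{li}. Thus \eqref{eq:qmi} gives $\bmat{I&-Z}\mathcal D\Pi=\bmat{I&-Z}\Theta^{1/2}\Upsilon$, and $\Delta:=\Theta^{1/2}\Upsilon$ shows that $Z\in\cC$.

Completing the square turns \eqref{eq:qmi} into $(Z-\bar Z)\mathscr A(Z-\bar Z)^\top\preceq\mathscr Q$. Since $Z_\star\in\cC$, we have $\mathscr Q\succeq0$. A second use of the same factorization gives the statement.

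\medskip
\emph{Lemma~\ref{lem:fraction}.} We use standard facts on coprime fractions \cite{kailath,vidyasagar}. Every controller has a right coprime polynomial fraction with $Y(0)=I$. For this fraction, $\det(I-\zeta A_{\rm c})=h(\zeta)\det Y(\zeta)$ with a polynomial $h$, and $h=1$ if the realization is minimal. Any two fractions differ by a right factor that is invertible over $\cS$.

Let $A_{\rm cl}$ be the state matrix of \eqref{eq:aux}, \eqref{eq:ctrl} with $w=0$. Opening the loop at $y$ and using $\det(I-\zeta\mathbf F)=1$, we obtain for the polynomial fraction
\begin{equation}\label{eq:char}
\det(I-\zeta A_{\rm cl})=\det(I-\zeta A_{\rm c})\det(\sD_Z-\sN_ZUY^{-1})=h\det(R_ZX).
\end{equation}
Condition \eqref{eq:stab} forces $X$ to have rank $p$ on $\D$, and it forces $Y(0)=R_Z(0)X(0)$ to be invertible. Item (i) follows.

The sequences $Hw(\cdot)$ are exactly those with generating function $\pi/\mu$, where $\pi$ is a real polynomial vector of degree less than $d$. By stability, only the response from $(\xi(0),\chi(0))=0$ matters for (ii). Its output has generating function $Y(R_ZX)^{-1}\pi/\mu$, and it tends to zero if and only if this function has no pole in $\D$. The matrix $R_ZX$ is invertible over $\cS$. Hence $Y/\mu\in\cS^{p\times p}$ is sufficient, and taking constant vectors $\pi$ shows that it is necessary.

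\section{Proof of Lemma~\ref{lem:deform}}\label{app:deform}

There is nothing to prove if $\mu_1=1$. Otherwise, set $\varrho(\zeta):=\min_j|\zeta-\zeta_j|$ and
\[
\mathcal U_N:=\{t\in\C\colon \dist(t,[0,1])\le2^{d+1}/N\}.
\]
We first construct a filter that vanishes at the points $\zeta_j$, is close to $1$ away from them, and is almost real throughout $\D$.

\begin{claim}\label{claim:notch}
For each integer $N\ge1$ and each $\delta\in(0,1/N]$, there is $g\in\cS$ of degree at most $Nd$ such that $g/\mu_1\in\cS$, $g(0)=1$, $g(\D)\subset\mathcal U_N$, and $|g(\zeta)-1|\le\delta$ for all $\zeta\in\D$ with $\varrho(\zeta)\ge\delta$.
\end{claim}
\begin{proof}
For $0<\rho<1$, let $g_\rho(\zeta):=\mu_1(\zeta)/\mu_1(\rho\zeta)\in\cS$. If $|\lambda|=1$ and $\zeta\in\D$, then
\[
|1-\lambda\zeta|\le|1-\rho\lambda\zeta|+1-\rho\le2|1-\rho\lambda\zeta|.
\]
Hence $|g_\rho|\le2^d$ on $\D$. Each $g_\rho$ vanishes at the points $\zeta_j$. As $\rho\to1$, $g_\rho$ tends to $1$ uniformly on the compact subsets of $\D$ that avoid these points. Starting from $\delta_1:=\delta$, we can therefore choose $\rho_i$ and then $\delta_{i+1}\in(0,\delta_i)$, for $i=1,\dots,N$, so that on $\D$
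\[
|g_{\rho_i}-1|\le\delta\ \text{ where }\varrho\ge\delta_i,\qquad
|g_{\rho_i}|\le\delta\ \text{ where }\varrho<\delta_{i+1}.
\]
Set $g:=\frac1N\sum_{i=1}^Ng_{\rho_i}$. For a given $\zeta\in\D$, at most one index satisfies $\delta_{i+1}\le\varrho(\zeta)<\delta_i$. Every other term is within $\delta$ of $0$ or of $1$. Thus $\dist(g(\zeta),[0,1])\le\delta+2^d/N\le2^{d+1}/N$. The remaining properties are immediate.
\end{proof}

Since $R_Z$ and $X^0$ have real coefficients, we may take the paths at conjugate zeros to be conjugate. Replace each $\gamma_j$ by its Bernstein polynomial of a large common degree. This preserves the endpoints and the conjugacy and, by compactness, the determinant condition. Again by compactness, we can fix $N$ such that
\begin{equation}\label{eq:N}
\det\big(R_Z(\zeta_j)\gamma_j(t)\big)\ne0\qquad\text{for all }j,\ Z\in\cC,\ t\in\mathcal U_N.
\end{equation}
Define
\[
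\Gamma(\zeta,t):=tX^0(\zeta)+\sum_{j=1}^s l_j(\zeta)\big(\gamma_j(t)-t\gamma_j(1)\big),\qquad
l_j(\zeta):=\frac{\mu_{\rm g}(\zeta)}{\mu_{\rm g}(\zeta_j)}\prod_{i\ne j}\frac{\zeta-\zeta_i}{\zeta_j-\zeta_i}.
\]
By the conjugate symmetry, $\Gamma$ is a polynomial in $t$ whose coefficients are matrices over $\cS$. It satisfies $\Gamma(\zeta,1)=X^0(\zeta)$ and $\Gamma(\zeta_j,t)=\gamma_j(t)$. Its first $p$ rows vanish at $t=0$ and are multiples of $\mu_{\rm g}$, so they are divisible by $t\mu_{\rm g}$ in $\cS[t]$.

For every $Z\in\cC$, the matrix $R_Z(\zeta)\Gamma(\zeta,t)$ is invertible on the compact set
\[
\mathcal K:=(\D\times\{1\})\cup(\{\zeta_1,\dots,\zeta_s\}\times\mathcal U_N).
\]
Since $\cC$ is compact, this remains true on a compact neighborhood $\mathcal K'$ of $\mathcal K$ in $\D\times\C$ that does not depend on $Z$. With $g$ from Claim~\ref{claim:notch}, each point $(\zeta,g(\zeta))$, $\zeta\in\D$, is within $\delta$ of $\mathcal K$. For small $\delta$, all these points lie in $\mathcal K'$, and
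\[
X(\zeta):=\Gamma(\zeta,g(\zeta))
\]
satisfies \eqref{eq:stab} for every $Z\in\cC$. Its first $p$ rows are divisible in $\cS$ by $g\mu_{\rm g}$, hence by $\mu$. By Lemma~\ref{lem:fraction}, $X$ defines a controller that regulates every $Z\in\cC$. Since $X(0)=X^0(0)$, the matrix $D_{\rm c}$ is unchanged.

Finally, $\Gamma(R_Z\Gamma)^{-1}$ is bounded and uniformly continuous on $\cC\times\mathcal K'$. Hence $\mathcal T_Z-\mathcal T_Z^0$ is bounded on the unit circle independently of $Z$ and $\delta$. Its supremum over $Z\in\cC$ and $\varrho(\zeta)\ge\delta$ tends to zero with $\delta$. The remaining arcs have total length $O(\delta)$, so the $H_2$ estimate holds for small $\delta$.

\section{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

The proof encodes $\cE$ in a real quadratic form, splits that form along $\K$-linear subspaces, and uses the splitting to contract $\Omega(\cE)$ to a point. Let $V:=\K^{1\times q}$. Throughout, $v$ denotes a \emph{real} row vector with $p$ entries.

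\medskip
\emph{Step 1: reduction.} Replace $L$ by $L+\delta I$. Append the rows of $\delta I$ to $E$ and, if $\K=\C$, also those of $\ii\delta I$. The resulting set $\cE_\delta$ contains $\cE$, because $\|(L+\delta I)^{-1}L\|\le1$, and it lies within $O(\delta)$ of $\cE$. By compactness, for small $\delta>0$ all its members have rank $p$, and any two given points of $\Omega(\cE)$ belong to $\Omega(\cE_\delta)\subset\Omega(\cE)$. We may therefore assume that $L$ is invertible and that $\beta\mapsto\beta E$ maps $\R^{1\times k}$ onto $V$.

For $x\in V$, let $\beta(x)$ be the real solution of $\beta E=x$ of least norm. It is real-linear in $x$, and $\|x\|_E:=|\beta(x)|$ is a Euclidean norm on $V$ viewed as a real space.

\medskip
\emph{Step 2: a quadratic form that describes $\cE$.} We have $\|vR_0\|_E>|vL|$ for all $v\ne0$. Otherwise $\Upsilon:=-(vL)^\top\beta(vR_0)/|vL|^2$ would have norm at most one and would give $v(R_0+L\Upsilon E)=0$. Hence the function of $v$ in
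\[
f(x):=\max_v\big(|vL|^2-\|x-vR_0\|_E^2\big)
\]
is strictly concave. Its maximizer $v(x)$ is real-linear in $x$, and $f$ is a real quadratic form on $V$. It has the following properties.

\begin{itemize}
\item[(P1)] \emph{The form $f$ is nondegenerate and has exactly $p$ positive squares.} Indeed, $f(vR_0)\ge|vL|^2$, and $f(x)=-\|x\|_E^2$ on the orthogonal complement of the real $p$-dimensional space $\{vR_0\}$.

\item[(P2)] \emph{For all $v$ and all $R\in\cE$, we have $f(vR)\ge0$.} Indeed, $\|vR-vR_0\|_E\le|vL\Upsilon|\le|vL|$.

\item[(P3)] \emph{If $f\ge0$ on a real subspace $\mathcal W$, then there is $R\in\cE$ such that $x=v(x)R$ for all $x\in\mathcal W$.} Indeed, $|\beta(x-v(x)R_0)|\le|v(x)L|$ on $\mathcal W$. So $v(x)L\mapsto\beta(x-v(x)R_0)$ is a well-defined linear contraction on a subspace of $\R^{1\times p}$. Extend it by zero on the orthogonal complement, call its matrix $\Upsilon$, and set $R:=R_0+L\Upsilon E$.

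\item[(P4)] \emph{If $\K=\C$, there is no complex line on which $f\ge0$.} Otherwise (P3) gives $x\ne0$ with $x=v_1R$ and $\ii x=v_2R$. Then $(v_2-\ii v_1)R=0$. Since $R$ has rank $p$, this forces $v_1=v_2=0$, a contradiction.
\end{itemize}

\emph{Step 3: a splitting over $\K$.} We claim that $V=V_+\oplus V_-$, where $V_+$ and $V_-$ are $\K$-linear subspaces that are orthogonal with respect to $f$, $\dim_\K V_+=p$, and $f$ is negative definite on $V_-$.

For $\K=\R$, this follows from (P1). For $\K=\C$, write
\[
f(x)=\mathsf h(x,x)+\re\mathsf s(x,x),
\]
where $\mathsf h$ is Hermitian and linear in its second argument, and $\mathsf s$ is complex bilinear and symmetric. If $x\ne0$ and $\mathsf s(x,x)=0$, then $f(cx)=|c|^2\mathsf h(x,x)$ for all $c\in\C$. So (P4) yields
\begin{equation}\label{eq:cone}
x\ne0,\quad \mathsf s(x,x)=0\quad\Longrightarrow\quad\mathsf h(x,x)<0.
\end{equation}

Let $V'$ be a complex subspace on which $\mathsf s$ is not identically zero. Consider the ratio $\mathsf h(x,x)/|\mathsf s(x,x)|$ on the part of the unit sphere of $V'$ where it is defined. By \eqref{eq:cone}, it tends to $-\infty$ as $\mathsf s(x,x)\to0$. It therefore attains a maximum $\alpha$ at some $x$. The ratio is invariant under complex scaling, so we can rescale $x$ to have $\mathsf s(x,x)=1$.

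For $x'\in V'$, the function
\[
\tau\mapsto\mathsf h(x+\tau x',x+\tau x')-\alpha|\mathsf s(x+\tau x',x+\tau x')|
\]
of the real variable $\tau$ has a local maximum at $0$. Differentiating gives $\re\mathsf h(x,x')=\alpha\re\mathsf s(x,x')$. Applying this also to $\ii x'$ gives $\mathsf h(x,x')=\alpha\,\mathsf s(x,x')$. Hence $\{x'\in V'\colon\mathsf s(x,x')=0\}$ is a complex complement of $\C x$ in $V'$, and it is $f$-orthogonal to $\C x$.

Repeating this argument, we write $V$ as an $f$-orthogonal sum of complex lines and a complex subspace on which $\mathsf s=0$. On the latter, $f$ is negative definite by \eqref{eq:cone}. On each line, $f$ is nondegenerate by (P1) and has at most one positive square by (P4). By (P1), exactly $p$ lines carry a positive square. Let $V_+$ be their sum, and let $V_-$ be the sum of the other summands. This proves the claim.

\medskip
\emph{Step 4: contraction.} For $t\in[0,1]$, let $J_t\in\K^{q\times q}$ act on rows as the identity on $V_+$ and as multiplication by $t$ on $V_-$. For $x=x_++x_-$ with $x_\pm\in V_\pm$,
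\[
f(xJ_t)=f(x_+)+t^2f(x_-)\ge f(x).
\]
Let $R\in\cE$. By (P2), $f\ge0$ on the real subspace $\{vRJ_t\}$. The map $v\mapsto vRJ_t$ is injective: if $vRJ_t=0$, then $vR\in V_-$, so (P2) gives $vR=0$ and hence $v=0$. By (P3),
\begin{equation}\label{eq:invariance}
RJ_t=GR'\quad\text{for some }R'\in\cE\text{ and some invertible }G\in\R^{p\times p}.
\end{equation}

The matrix $J_0$ has rank $p$. By \eqref{eq:invariance}, so does $RJ_0$ for every $R\in\cE$. Thus, if the columns of $X_\star$ form a basis of the column space of $J_0$, then $RX_\star$ is invertible for all $R\in\cE$. There is exactly one such basis with $R_0X_\star=I$, and it belongs to $\Omega(\cE)$.

Now let $X\in\Omega(\cE)$. By \eqref{eq:invariance}, $RJ_tX$ is invertible for all $R\in\cE$ and $t\in[0,1]$. Therefore $t\mapsto J_tX(R_0J_tX)^{-1}$ is a path in $\Omega(\cE)$ from $X_\star$ to $X$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

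A controller that regulates every $Z\in\cC$ satisfies (a) by Lemma~\ref{lem:fraction}. It also has $Y(\zeta_j)=0$, so \eqref{eq:stab} shows that $\sN_Z(\zeta_j)U(\zeta_j)$ is invertible. This gives (b).

Conversely, assume (a) and (b), and let $X^0$ be a fraction of a controller as in (a). Fix $j$. By Lemma~\ref{lem:set} and \eqref{eq:R}, the sets
\[
\cE_j:=\{R_Z(\zeta_j)\colon Z\in\cC\},\qquad \cE_j':=\{-\sN_Z(\zeta_j)\colon Z\in\cC\}
\]
have the form required in Lemma~\ref{lem:ball}, with $\K=\K_j$, $L=\mathscr Q^{1/2}$ and centers given by $\bar Z$. By (b), all their members have rank $p$.

Lemma~\ref{lem:ball} applied to $\cE_j'$ gives $U_j\in\Omega(\cE_j')$, and then $\smat{0\\U_j}\in\Omega(\cE_j)$. By \eqref{eq:stab}, the matrix $G_j:=R_{\bar Z}(\zeta_j)X^0(\zeta_j)$ is invertible and $X^0(\zeta_j)G_j^{-1}\in\Omega(\cE_j)$. Lemma~\ref{lem:ball} applied to $\cE_j$ joins these two points by a path in $\Omega(\cE_j)$. Multiplying this path on the right by $G_j$ gives a path $\gamma_j$ as in Lemma~\ref{lem:deform}, and that lemma completes the proof.

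\section{Proof of Proposition~\ref{prop:growing}}\label{app:growing}

The next claim, which is used again in Appendix~\ref{app:cost}, realizes a prescribed ellipsoid as a consistent set.

\begin{claim}\label{claim:realize}
Let $m=p=1$ and $\mathscr A_0\succ0$. Let $Z_0$ be such that $z^\ell\sD_{Z_0}(1/z)$ and $z^\ell\sN_{Z_0}(1/z)$ are coprime. Then there is a record of $Z_0$ and, for each $r>0$, a bound $\Theta_r\succeq0$ satisfying Assumption~\ref{ass:snr}, such that
\[
\cC=\{Z\colon(Z-Z_0)\mathscr A_0(Z-Z_0)^\top\le r^2\}.
\]
\end{claim}
\begin{proof}
The matrix $Z_0$ corresponds to a minimal system with $n=\ell$. The auxiliary system of a minimal system with $n=p\ell$ is reachable \cite[Lemma~2]{li}. Run it without noise and with $w=0$. Keep it at rest for the first $d$ columns of $\Psi$, and then steer $\xi$ through the vectors of a basis. The first $d$ columns of $\mathbf M$ are independent, so $\smat{\Psi\\ \mathbf M}$ has full row rank and $\Psi\Pi\Psi^\top\succ0$.

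Choose $\theta>0$ with $\theta\mathscr A_0\preceq\Psi\Pi\Psi^\top$, and set
\[
\Theta_r:=\theta r^2e_1e_1^\top+\smat{Z_0\\I}\big(\Psi\Pi\Psi^\top-\theta\mathscr A_0\big)\smat{Z_0\\I}^\top.
\]
Since $\mathcal D=\smat{Z_0\\I}\Psi$, we obtain $\mathscr A=\theta\mathscr A_0$, and \eqref{eq:qmi} becomes the stated inequality.
\end{proof}

Let $\lambda$ be an eigenvalue of $S$ with $|\lambda|>1$, and identify $Z$ with the pair $(\sD_Z,\sN_Z)$. The pair $\sD_0:=1+\zeta^\ell/2$, $\sN_0:=\zeta$ is stable. It is regulated by $Y:=\mu$, $U:=(\sD_0\mu-1)/\zeta$, because $\sD_0Y-\sN_0U=1$. Let $\cC'$ be a ball of radius $\delta>0$ around this pair, so small that all its members are stable and satisfy \eqref{eq:stab} for this controller. They are then regulated by it, and hence nonresonant.

For $c>0$, let $\cC''$ be the image of $\cC'$ under the invertible linear map
\[
(\sD,\sN)\mapsto\big(\sD,\ \sN+c\,\sN'(0)\,\zeta\mu\big).
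\]
This map preserves $\sD$ and the remainders modulo $\mu$. So the members of $\cC''$ are stable and nonresonant, and (ii) holds. The center of $\cC''$ is $(\sD_0,\sN_c)$ with $\sN_c:=\zeta(1+c\mu)$. The polynomial $z^\ell+1/2$ is coprime with $z^d$ and, for large $c$, with $z^d+c\,m_S(z)$. By Claim~\ref{claim:realize}, both $\cC'$ and $\cC''$ are consistent sets.

The set $\cC''$ contains $(\sD_0,b\sN_c)$ for all $b\in[1,\beta]$, where $\beta:=1+\delta$. By Hurwitz's theorem, $\sN_c$ has a zero $\zeta_c$ that tends to $1/\lambda$ as $c\to\infty$. Suppose that a controller with fraction $(Y,U)$ regulates all of $\cC''$. Then
\[
F:=\frac{\sD_0Y-\beta\sN_cU}{\sD_0Y-\sN_cU}
\]
is analytic on $\D$. It omits $(-\infty,0]$, since the value $-t$ with $t\ge0$ would violate \eqref{eq:stab} for $b=(\beta+t)/(1+t)$. Moreover, $F(\zeta_c)=1$ and $F(1/\lambda)=\beta$, the latter because $Y(1/\lambda)=0$.

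Thus $\re\sqrt F$ is a positive harmonic function on the open unit disc, with values $1$ at $\zeta_c$ and $\sqrt\beta$ at $1/\lambda$. By Harnack's inequality, the ratio of the values at these two points tends to $1$ as $c\to\infty$, uniformly over all positive harmonic functions. Since $\beta>1$ is fixed, no such controller exists for large $c$.

\section{Proof of Proposition~\ref{prop:box}}\label{app:box}

Let
\[
B_0:=\smat{1&1&-1&-1\\ 1&-1&1&-1\\ 1&-1&-1&1},
\]
and write $Z=\bmat{Z_y&Z_u}$. Concatenate the following output paths, using both signs wherever $\pm$ appears:
\[
0\to\pm\mathbf 1\to0,\qquad
0\to e_i\to\pm\mathbf 1\to0\quad(i=1,2,3),\qquad
0\to\tfrac32B_0e_j\to0\quad(j=1,\dots,4).
\]
The input is $\frac32e_j$ in the first step of each path of the third kind, and zero otherwise. In the definition of $\cC_\infty$, the paths of the first kind force $h=0$, and those of the second kind then force $Z_y=0$. The remaining constraints say exactly that every entry of $Z_u-B_0$ has modulus at most $2/3$. So $\cC_\infty$ is a box of stable systems, with $\sN_Z(1)=Z_u$.

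Up to sign, the columns of $B_0$ are all the sign vectors in $\R^3$. For each nonzero $v\in\R^3$, some column therefore satisfies $|v^\top B_0e_j|=\sum_i|v_i|$, and then $|v^\top Z_ue_j|\ge\frac13\sum_i|v_i|>0$. Hence every $Z\in\cC_\infty$ is nonresonant.

By Lemma~\ref{lem:fraction}, a common regulator would make $Z_uU(1)$ invertible for all $Z\in\cC_\infty$. Since $U(1)\in\R^{4\times3}$, there is $c\in\R^4$ with $c^\top U(1)=0$ and $c_j=|c|_\infty=1$ for some $j$. Put $v:=B_0e_j$. The row $v^\top B_0$ has entry $3$ in position $j$ and $-1$ elsewhere. So all entries of $c^\top-v^\top B_0$ have modulus at most $2$, and
\[
Z_u:=B_0+\tfrac13v\,(c^\top-v^\top B_0)
\]
lies in the box. It satisfies $v^\top Z_uU(1)=c^\top U(1)=0$, a contradiction.

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

The polynomials $z(z^2+(1-\epsilon)^2)$ and $z^2+(1+\epsilon)^2$ are coprime. Claim~\ref{claim:realize} therefore gives the record and the bounds $\Theta_r$.

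\medskip
\emph{Upper bound on the order.} Let $\zeta=\pm\ii$ and $Z\in\cC_r$. By \eqref{eq:example} and $\eta\le\epsilon/4$, both $\sD_Z(\zeta)$ and $\zeta\sN_Z(\zeta)$ have real part in $[\epsilon,3\epsilon]$ and imaginary part in $[-2r,2r]$. In Appendix~\ref{app:deform}, take $X^0=(1,0)$ and $\gamma_j(t)=(t,-(1-t)\zeta_j)$, so that $\Gamma(\zeta,t)=(t,-(1-t)\zeta)$. The function
\[
t\mapsto R_Z(\zeta_j)\gamma_j(t)=t\,\sD_Z(\zeta_j)+(1-t)\,\zeta_j\sN_Z(\zeta_j)
\]
has real part at least $\epsilon$ on $[0,1]$, and its slope has modulus at most $2\epsilon+4r$. Since $2^{d+1}=8$, condition \eqref{eq:N} holds for $N:=\lfloor17+32r/\epsilon\rfloor$. The resulting regulator has transfer function $-\zeta(1-g)/g$, of degree at most $2N+1\le35+64r/\epsilon$.

\medskip
\emph{A function of almost constant modulus.} The lower bound in (i) is trivial if $r<100\epsilon$, so assume that $\kappa:=10\epsilon/r\le1/10$. Let a controller of order $\nu$ regulate every $Z\in\cC_r$. Let $\tau\in[0,\epsilon]$ be such that, for every $Z\in\cC_r$, all closed-loop eigenvalues have modulus less than $1-\tau$. The value $\tau=0$ always qualifies.

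Take a coprime polynomial fraction $(Y,U)$ of the controller. Both polynomials have degree at most $\nu$. Define
\[
\sy(z):=Y(1/z),\qquad \su(z):=U(1/z)/z,\qquad f_\pm(z):=z+(1\pm\epsilon)^2/z.
\]
Let $\mathcal B_\tau$ be the closed disc with center $z_0:=\ii(1+\epsilon)$ and radius $\epsilon+\tau$. It lies in $\{|z|\ge1-\tau\}$, and $\ii$ is on the boundary of $\mathcal B_0$. By \eqref{eq:char},
\begin{equation}\label{eq:nonzero}
(f_-+a)\sy-(f_++b)\su\ne0\quad\text{on }\mathcal B_\tau,\qquad\text{whenever }a^2+b^2\le r^2.
\end{equation}
Factoring $f_\pm$ and using $\epsilon\le1/100$ gives, on $\mathcal B_\tau$,
\begin{equation}\label{eq:fpm}
1.9\,|z-\ii(1\pm\epsilon)|\le|f_\pm(z)|\le2.1\,|z-\ii(1\pm\epsilon)|.
\end{equation}

Fix $z\in\mathcal B_\tau$ and put $\sigma:=(|\sy|^2+|\su|^2)^{1/2}$, which is positive by \eqref{eq:nonzero}. By \eqref{eq:fpm}, $|f_+|\le4.2\epsilon$ and $|f_-|\le8.4\epsilon$, so $|f_-\sy-f_+\su|\le10\epsilon\sigma$. The real-linear map $(a,b)\mapsto a\sy-b\su$ has norm at most $\sigma$, and its determinant has modulus $|\im(\sy\bar\su)|$. The image of the disc $a^2+b^2\le r^2$ thus contains the disc of radius $r|\im(\sy\bar\su)|/\sigma$ about the origin. Hence \eqref{eq:nonzero} forces
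\[
|\im(\sy\bar\su)|\le\kappa\sigma^2.
\]
Since $|\su\pm\ii\sy|^2=\sigma^2\mp2\im(\sy\bar\su)$, the rational function
\[
\phi:=\frac{\su+\ii\sy}{\su-\ii\sy}
\]
has no zeros or poles in $\mathcal B_\tau$. There, $|\phi|^2$ and $|\phi|^{-2}$ are at most $(1+2\kappa)/(1-2\kappa)$, so
\begin{equation}\label{eq:modulus}
\big|\log|\phi|\big|\le3\kappa,\qquad \big||\phi|-|\phi|^{-1}\big|\le5\kappa.
\end{equation}
The degree of $\phi$ is at most $\nu+1$. Regulation gives $\sy(\ii)=0$, so $\phi(\ii)=1$.

Although its modulus is almost constant, $\phi$ must satisfy
\begin{equation}\label{eq:moves}
\max_{\mathcal B_0}|\phi-1|\ge1/3.
\end{equation}
Otherwise $\su$ has no zero in $\mathcal B_0$, and $|\sy/\su|=|\phi-1|/|\phi+1|\le1/5$ there. On the boundary of $\mathcal B_0$, \eqref{eq:fpm} gives $|f_-|\le6.3\epsilon$ and $|f_+|\ge1.9\epsilon$, so $|f_-\sy|<|f_+\su|$. Since $f_+(z_0)=0$, Rouch\'e's theorem contradicts \eqref{eq:nonzero} for $a=b=0$.

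\medskip
\emph{Lower bound on the order.} We use two classical facts \cite{peller}. A Hankel matrix formed from the Fourier coefficients of a function has norm at most the supremum of its modulus. A Hankel matrix formed from the Taylor coefficients $c_1,c_2,\dots$ of a rational function has rank at most its degree.

Write $\psi(\omega):=\phi(z_0+\epsilon\omega)=\sum_{k\ge0}c_k\omega^k$ for $\omega\in\D$. Since $1/\psi$ is analytic on $\D$, the function $\psi-1/\bar\psi$ on the unit circle has Fourier coefficients $c_k$ for $k\ge1$. By \eqref{eq:modulus}, its modulus is at most $5\kappa$. Hence, for $|\omega|=1$, the two matrices
\[
\big(c_{j+k+1}\omega^{j+k+1}\big)_{j,k\ge0},\qquad \big(c_{j+k+2}\omega^{j+k+2}\big)_{j,k\ge0}
\]
have norm at most $5\kappa$ and rank at most $\nu+1$. Their traces add up to $\psi(\omega)-\psi(0)$, so $|\psi(\omega)-\psi(0)|\le10\kappa(\nu+1)$.

Since $\phi(\ii)=1$, the maximum principle gives $\max_{\mathcal B_0}|\phi-1|\le20\kappa(\nu+1)$. Together with \eqref{eq:moves}, this yields $\nu+1\ge1/(60\kappa)=r/(600\epsilon)$ and proves (i).

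\medskip
\emph{Bound on the speed.} Let $r\ge500\epsilon$ and suppose that (ii) fails. We can then take $\tau:=2\epsilon\exp(-r/(500\epsilon))\le\epsilon$ above. The branch of $\log\phi$ that vanishes at $\ii$ is analytic on $\mathcal B_\tau$, and its real part is bounded by $3\kappa$. The Schwarz integral formula gives, in the interior of $\mathcal B_\tau$,
\[
|(\log\phi)'(z)|\le\frac{6\kappa}{\epsilon+\tau-|z-z_0|}.
\]
Integrating from $\ii$ to $z_0$ and then along another radius, we obtain on $\mathcal B_0$
\[
|\log\phi|\le12\kappa\log(1+\epsilon/\tau)\le12\kappa\log(2\epsilon/\tau)=0.24<\log(4/3).
\]
Hence $\max_{\mathcal B_0}|\phi-1|<1/3$. This contradicts \eqref{eq:moves} and proves (ii).

\end{document}
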